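\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\title{Short Proofs on Stable Partitions\\ in Belief Merging by Maxsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

Conflicting beliefs can be merged by ranking their sources, and the sources can
then be ranked by their agreement with the result. Liberatore~\cite{libe-16}
called a ranking weakly stable if some result of merging gives it back, and
strongly stable if all results do. His principal theorems concern finitely many
sources, each a finite, nonempty and consistent set of propositional formulae,
merged by maximal consistent subsets. Some rankings are unstable; strongly
stable ones always exist with two classes but not always with three; weakly
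stable ones exist for every pair of percentage bounds.

This article gives short, self-contained proofs of these results. Weak
stability is obtained by a greedy construction, which yields one result of
merging that works for all bounds and any number of classes. The failure of
strong stability is read off three rows of a truth table, on an example with
the least possible number of sources.

\end{abstract}

\section{Introduction}

Three witnesses give conflicting accounts of an accident. An investigator who
knew which of them to trust could reconstruct the facts. One who knew the facts
could tell which of them to trust. Knowing neither, the investigator can still
demand that the two judgments fit: a report that relies on a witness should not
end up showing that this witness was mostly wrong.

Belief merging often sidesteps the issue by treating all sources
alike~\cite{koni-pere-11}. Liberatore~\cite{libe-16,libe-18} instead turned the
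investigator's demand into a fixpoint condition. An ordered partition of the
sources selects some maximal consistent subsets of their formulae, or maxsets.
Each maxset grades the sources, and so induces a partition. The original
partition is weakly stable if one of its maxsets induces it, and strongly
stable if all of them do.

No theorem of~\cite{libe-16} is labelled as the main one. Its abstract singles
out the existence of unstable partitions. Its conclusions stress the answer to
the harder question of when stable partitions exist. The present article takes
these results together as the main theorem, and proves every part:

\begin{enumerate}

\item on three sources of one formula each, one partition may be stable while
another is not~\cite[Theorem~1]{libe-16};

\item with two classes, strongly stable partitions always exist; they are the
maximal weakly stable ones, and their maxsets are obtained from a single
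partition of formulae~\cite[Theorems~6 and~7]{libe-16};

\item with three classes, they may not exist~\cite[Theorem~15]{libe-16};

\item weakly stable partitions exist for every pair of bounds on the percentage
of correct formulae~\cite[Theorem~21]{libe-16}.

\end{enumerate}

The method changes most for the last part. The original proof starts from an
arbitrary maxset and replaces it as long as it is not a maxset of its induced
partition. The partition changes at each replacement, so termination requires a
lexicographic ordering and a case analysis of how sources move between classes.
Here the ranking and the maxset are built together: the source that can have
the largest fraction of its formulae accepted goes next. These fractions never
increase, so the sources come out already sorted by their final reliability.
Nothing has to be corrected afterwards.

The third part was originally proved on four sources whose eight formulae are
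described by diagrams. Here three sources suffice, and they can be written down
using the exclusive or:
$\{x, x \oplus y\}$, $\{y, y \oplus z\}$ and $\{z, z \oplus x\}$.

\section{Summary}

Section~\ref{maxsets} recalls the definitions and proves the few facts about
maxsets that are needed. No proof in this article relies on an external result.

Section~\ref{two} is about partitions in two classes, reliable and unreliable:

\begin{itemize}
\item three literals show that a partition may be unstable;
\item a partition is strongly stable exactly when its first class is a maximal
set of jointly consistent sources; the two known characterizations follow.
\end{itemize}

Section~\ref{three} adds the class of partly reliable sources:

\begin{itemize}
\item three sources of two formulae each may have no strongly stable partition;
\item this cannot happen if at most two sources have more than one formula.
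\end{itemize}

Section~\ref{many} allows any number of classes, defined by the fraction of
correct formulae. It proves that weakly stable partitions exist, and can be
read right after Section~\ref{maxsets}. Section~\ref{directions} lists two
remaining questions, and Section~\ref{conclusions} compares the proofs with
earlier work.

\section{Sources, maxsets and stability}
\label{maxsets}

The setting is that of~\cite{libe-16}. A {\em source} is a finite, nonempty and
consistent set of propositional formulae. Throughout, $S$ is a set of $n$
sources and $F = \bigcup S$ is the set of all their formulae. Different sources
may share formulae.

\begin{definition}

A {\em maxset} of a finite set of formulae is a consistent subset that is
maximal under inclusion. A maxset of a sequence $(X_1|\ldots|X_m)$ of such sets
is a set $M \subseteq X_1 \cup \cdots \cup X_m$ such that, for every $i$, the
set $M \cap (X_1 \cup \cdots \cup X_i)$ is a maxset of
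$X_1 \cup \cdots \cup X_i$.

\end{definition}

A {\em partition} $(P_1|\ldots|P_m)$ of $S$ lists its classes from the most to
the least reliable. Classes may be empty. Its maxsets are those of
$(\bigcup P_1|\ldots|\bigcup P_m)$. The maxsets of $F$ are called {\em plain};
every maxset of a partition is plain.

The {\em score} of a source $T$ under a set of formulae $M$ is
\[
C(T,M) = \frac{|\{f \in T \mid M \not\models \neg f\}|}{|T|}.
\]

\begin{definition}

A {\em classification} is a non-increasing function
$c : [0,1] \rightarrow \{1,\ldots,m\}$. The partition {\em induced} by $M$
places each source $T$ in class number $c(C(T,M))$.

\end{definition}

This covers the three kinds of partitions for which the theorems
of~\cite{libe-16} are stated.

\begin{center}
\begin{tabular}{l|ccc}
 & first class & second class & third class \\
\hline
bipartitions      & $C = 1$    & $C < 1$        &         \\
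tripartitions     & $C = 1$    & $0 < C < 1$    & $C = 0$ \\
bounds $p \geq q$ & $C \geq p$ & $q \leq C < p$ & $C < q$
\end{tabular}
\end{center}

\begin{definition}

Given a classification, a partition is {\em weakly stable} if it is induced by
one of its maxsets, and {\em strongly stable} if it is induced by each of them.

\end{definition}

The set of formulae of $X$ that are true in an interpretation $I$ is written
$X[I]$.

\begin{lemma}
\label{basic}

The following facts hold.

\begin{enumerate}

\item Every partition has a maxset. In particular, strong stability implies
weak stability.

\item If $M$ is a plain maxset and $T \in S$, then
$C(T,M) = |T \cap M| / |T|$.

\item If $R \subseteq S$ and $\bigcup R$ is consistent, the maxsets of
$(R|S \setminus R)$ are the plain maxsets that contain $\bigcup R$.

\item The maxsets of a finite set $X$ are the maximal sets of the form $X[I]$.

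\end{enumerate}

\end{lemma}

\begin{proof}
(1) Every consistent subset of a finite set extends to a maxset of it; this is
applied one class at a time. (2) By maximality, a formula of $F$ is consistent
with $M$ exactly when it is in $M$. (3) The only maxset of the consistent set
$\bigcup R$ is itself. (4) A subset of $X$ is consistent exactly when it is
contained in some $X[I]$.
\end{proof}

\section{Two-class partitions}
\label{two}

All partitions in this section are bipartitions. In the first theorem, a
formula stands for the source that provides only that formula.

\begin{theorem}
\label{unstable}

For some formulae $A$, $B$ and $C$, the bipartition $(AB|C)$ is strongly
stable and $(A|BC)$ is not even weakly stable.

\end{theorem}

\begin{proof}
Let $A = x$, $B = y$ and $C = \neg x$. By Lemma~\ref{basic}(3), the only maxset
of either bipartition is $\{x,y\}$. It induces $(AB|C)$.
\end{proof}

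From now on the sources may have any size. A set of sources $R \subseteq S$ is
{\em compatible} if $\bigcup R$ is consistent. The first class of the
bipartition induced by a plain maxset $M$ is the compatible set
\[
R(M) = \{T \in S \mid T \subseteq M\}.
\]

\begin{theorem}
\label{bipartitions}

For every $R \subseteq S$, the following conditions are equivalent:

\begin{enumerate}
\item the bipartition $(R|S \setminus R)$ is strongly stable;
\item $R$ is a maximal compatible set;
\item $R$ is maximal among the first classes of the weakly stable bipartitions.
\end{enumerate}

In particular, a strongly stable bipartition exists.

\end{theorem}

\begin{proof}
Each condition implies that $R$ is compatible, so this can be assumed. By
Lemma~\ref{basic}(3), the maxsets of $(R|S \setminus R)$ are the plain maxsets
$M$ with $R \subseteq R(M)$. If $R$ is maximal compatible, all of them have
$R(M) = R$. Otherwise, the union of a larger compatible set extends to one with
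$R(M) \neq R$. Hence the first two conditions are equivalent.

The first classes of the weakly stable bipartitions are compatible, and have
just been shown to include all maximal compatible sets. The maximal ones among
them are therefore the maximal compatible sets.
\end{proof}

Let $G = \{\wedge T \mid T \in S\}$, where $\wedge T$ is the conjunction of the
formulae of $T$. Let $M^+$ be $M$ together with every formula of $G$ that is
consistent with $M$.

\begin{theorem}
\label{conjunctions}

The maxsets of $(G|F)$ are exactly the sets $M^+$ where $M$ is a maxset of a
strongly stable bipartition.

\end{theorem}

\begin{proof}
Since $G$ consists of conjunctions of formulae of $F$, the inclusion
$F[I] \subseteq F[J]$ is equivalent to
$(G \cup F)[I] \subseteq (G \cup F)[J]$. By Lemma~\ref{basic}(4), the maxsets
of $G \cup F$ are the sets $(G \cup F)[I]$ for which $M = F[I]$ is a plain
maxset. Such a set equals $M^+$, because $\wedge T$ is consistent with $M$
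exactly when $T \subseteq M$.

This set is a maxset of $(G|F)$ if and only if
$G[I] = \{\wedge T \mid T \in R(M)\}$ is a maxset of $G$, which means that
$R(M)$ is maximal compatible. If it is, $M$ is a maxset of
$(R(M)|S \setminus R(M))$, which is strongly stable by
Theorem~\ref{bipartitions}. Conversely, a strongly stable bipartition with
maxset $M$ has first class $R(M)$, which is then maximal compatible.
\end{proof}

\section{Partly reliable sources}
\label{three}

Tripartitions separate the sources that are right on something from those that
are right on nothing. Two maxsets may agree on the first class and disagree on
this distinction. The following sources make this happen whichever of them is
trusted.

\begin{theorem}
\label{none}

The sources
$S_1 = \{x, x \oplus y\}$,
$S_2 = \{y, y \oplus z\}$ and
$S_3 = \{z, z \oplus x\}$
have no strongly stable tripartition.

\end{theorem}

\begin{proof}
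By Lemma~\ref{basic}, a strongly stable tripartition is induced by a plain
maxset, which has the form $F[I]$. The interpretation $000$ satisfies no
formula and gives no maxset. The rotation
$x \mapsto y \mapsto z \mapsto x$ permutes the sources, and reduces the other
seven interpretations to three. The table shows the formulae they satisfy.

\[
\begin{array}{c|c|c|c|l}
xyz & S_1 & S_2 & S_3 & \mbox{induced tripartition} \\
\hline
100 & x,\ x \oplus y &            & z \oplus x & X = (S_1|S_3|S_2) \\
101 & x,\ x \oplus y & y \oplus z & z          & Y = (S_1|S_2 S_3|\,) \\
111 & x              & y          & z          & Z = (\,|S_1 S_2 S_3|\,)
\end{array}
\]

The set in each row has a single model, and is therefore a plain maxset.

The set $F[100]$ is a maxset of $Y$ and of $Z$, since it contains their first
classes and their third classes are empty. Yet it induces $X$.

The set $F[101]$ is a maxset of $X$, since it contains $S_1$ and the only
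formula of $S_1 \cup S_3$ it omits, $z \oplus x$, contradicts $\{x,z\}$. Yet it
induces $Y$.

None of $X$, $Y$ and $Z$ is therefore strongly stable.
\end{proof}

The next theorem is not needed for this proof. It shows that a counterexample
can have neither fewer than three sources nor a total size of the sources below
six.

\begin{theorem}
\label{minimal}

If at most two sources have more than one formula, a strongly stable
tripartition exists.

\end{theorem}

\begin{proof}
Since every source is consistent, some maximal compatible set $R$ leaves out at
most one source with more than one formula. Let $U$ comprise the sources each
of whose formulae contradicts $\bigcup R$, and let $P = S \setminus (R \cup U)$.
By maximality, the singleton sources outside $R$ are in $U$. Hence
$|P| \leq 1$.

Every maxset $M$ of $(R|P|U)$ contains $\bigcup R$. It therefore gives score
$1$ to the sources in $R$ and score $0$ to those in $U$. If $P = \{T\}$, then
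$M$ does not contain all of $T$, by the maximality of $R$. It contains some of
$T$: otherwise $M \cap (\bigcup R \cup T)$ would be $\bigcup R$, and could be
consistently enlarged by a formula of $T$ because $T \notin U$. As a result,
$M$ induces $(R|P|U)$.
\end{proof}

\section{Any number of classes}
\label{many}

With percentage bounds, a plain maxset need not be a maxset of the partition it
induces~\cite[Theorem~20]{libe-16}. For example, $\{x,\neg y\}$ gives score
$1/2$ to the source $\{x,y\}$ and score $1/3$ to the source
$\{\neg y, \neg x, \neg x \wedge z\}$. The bound $p = 1/2$ puts only the former
in the first class, and all maxsets of that partition contain $y$.

The trouble is that a formula of a better source was given up for a formula of
a worse one. The following construction prevents this by serving the better
sources first.

\begin{algorithm}[Best source first]
\label{greedy}
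\leavevmode

\begin{enumerate}

\item $M_0 = \emptyset$

\item for $k = 1, \ldots, n$:

\begin{enumerate}

\item consider all pairs $(T,A)$ such that $T$ is a source not yet chosen,
$A \subseteq T$ and $M_{k-1} \cup A$ is consistent

\item choose one with the largest ratio $|A|/|T|$, and call it $(S_k,A_k)$

\item $M_k = M_{k-1} \cup A_k$

\end{enumerate}

\item output $M = M_n$

\end{enumerate}

\end{algorithm}

A pair is always available, since $A$ may be empty. Ties are broken
arbitrarily. The algorithm does not look at the classification.

\begin{theorem}
\label{weak}

Under every classification, the output $M$ of Algorithm~\ref{greedy} is a
maxset of the partition it induces. In particular, every set of sources has a
weakly stable partition for every pair of bounds.

\end{theorem}

\begin{proof}
Every formula of $S_k \setminus A_k$ contradicts $M_k$, since otherwise adding
it to $A_k$ would give a larger ratio. The sets
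$M_0 \subseteq M_1 \subseteq \cdots \subseteq M$ are consistent. Therefore
$C(S_k,M) = |A_k|/|S_k|$ for $1 \leq k \leq n$, and for $0 \leq k \leq n$
\begin{equation}
\label{prefix}
M \cap (S_1 \cup \cdots \cup S_k) = M_k
\mbox{ is a maxset of }
S_1 \cup \cdots \cup S_k.
\end{equation}

The pair $(S_{k+1},A_{k+1})$ was already available at step $k$, because
$M_{k-1} \cup A_{k+1} \subseteq M$. Hence
\[
C(S_1,M) \geq C(S_2,M) \geq \cdots \geq C(S_n,M).
\]
For every $i$, the first $i$ classes of the induced partition thus consist of
$S_1,\ldots,S_k$ for some $k \geq 0$. By~(\ref{prefix}), $M$ is a maxset of
this partition.
\end{proof}

The statement is stronger than the original one in two ways: the number of
classes is arbitrary, and the same maxset serves for all bounds. If a source
may repeat a formula, the proof is unchanged once sizes are counted with
multiplicity.

\section{Directions}
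\label{directions}

The sources of Theorem~\ref{none} can only score $0$, $1/2$ or $1$. They
therefore also lack a strongly stable partition under all bounds with
$0 < q \leq 1/2 < p \leq 1$, including the 90\% and 50\% used
in~\cite{libe-16}. On the other hand, $p = 1$ and $q = 0$ give bipartitions,
where Theorem~\ref{bipartitions} applies. This article does not determine
exactly which bounds guarantee a strongly stable partition.

The complexity of deciding whether given sources have a strongly stable
tripartition was raised in~\cite{libe-16}. Theorem~\ref{minimal} identifies a
case where the answer is always positive, but the general problem is not
addressed here.

\section{Conclusions}
\label{conclusions}

The gain differs from one result to another.

\begin{enumerate}

\item The original proof of Theorem~\ref{unstable} was already elementary. It
is only shortened, by checking both partitions at once.

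\item Theorems~\ref{bipartitions} and~\ref{conjunctions} were proved by separate
arguments that follow maxsets to their induced partitions and back. Both now
rest on maximal compatibility. This condition is implicit
in~\cite[Theorem~7]{libe-16}; the saving comes from proving it first.

\item Theorem~\ref{none} keeps two ideas of the original proof: a cyclic
symmetry, and a pair of tripartitions each having a maxset that induces the
other. What is new is a realization of minimum size by explicit formulae, which
needs neither diagrams nor a lemma for turning set systems into formulae.

\item Theorem~\ref{weak} has a different proof. The ordering of maxsets and its
case analysis~\cite[Lemma~12]{libe-16} are gone, and so is the repeated
replacement of one maxset by another.

\end{enumerate}

These comparisons and all theorem numbers refer to the arXiv
text~\cite{libe-16}. The proofs in its journal version~\cite{libe-18} were not
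available for comparison, and no other proofs of these results are known to the
present author. The other material of~\cite{libe-16}, such as mild stability
and weighted merging, is not treated here.

Some ingredients come from earlier work. The maxsets of a partition are the
preferred subtheories of Brewka~\cite{brew-89}, which are built one level at a
time along a given order. Benferhat et al.~\cite{benf-etal-93} refine them by
maximizing the number of formulae kept at each level. In both cases the order
is an input, whereas Algorithm~\ref{greedy} chooses it as it runs. Its closest
predecessor is Algorithm~1 of~\cite{libe-16}, which handles bipartitions by
accepting whole sources first and single formulae afterwards. Obtaining
stability by repeatedly fixing the best remaining option is familiar from
coalition formation, where Farrell and Scotchmer~\cite{farr-scot-88} use it for
partnerships. Finally, the description of maxsets by interpretations in
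Lemma~\ref{basic}(4) is standard; it appears for example
in~\cite[Lemma~5]{libe-21}.

\begin{thebibliography}{9}

\bibitem{benf-etal-93}
S.~Benferhat, C.~Cayrol, D.~Dubois, J.~Lang, and H.~Prade.
\newblock Inconsistency management and prioritized syntax-based entailment.
\newblock In {\em Proceedings of the Thirteenth International Joint Conference
on Artificial Intelligence (IJCAI'93)}, 1993.

\bibitem{brew-89}
G.~Brewka.
\newblock Preferred subtheories: an extended logical framework for default
reasoning.
\newblock In {\em Proceedings of the Eleventh International Joint Conference on
Artificial Intelligence (IJCAI'89)}, 1989.

\bibitem{farr-scot-88}
J.~Farrell and S.~Scotchmer.
\newblock Partnerships.
\newblock {\em Quarterly Journal of Economics}, 103(2):279--297, 1988.

\bibitem{koni-pere-11}
S.~Konieczny and R.~Pino~P\'erez.
\newblock Logic based merging.
\newblock {\em Journal of Philosophical Logic}, 40(2):239--270, 2011.

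\bibitem{libe-16}
P.~Liberatore.
\newblock Belief merging by source reliability assessment.
\newblock arXiv:1605.02160, 2016.

\bibitem{libe-18}
P.~Liberatore.
\newblock Belief integration and source reliability assessment.
\newblock {\em Journal of Artificial Intelligence Research}, 63:87--143, 2018.

\bibitem{libe-21}
P.~Liberatore.
\newblock Merging with unknown reliability.
\newblock arXiv:2101.02516, 2021.

\end{thebibliography}

\end{document}
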